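# The Cost of Arbitrary Growth in Monotone Stochastic Approximation: an entropy approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen's random truncations remove the growth condition from stochastic approximation, and Lelong's functional central limit theorem shows that the growth leaves no trace in the limit. We determine its cost before the limit, when every observed function is monotone. Suppose that the root has norm at most $R$. On the ball of radius $r$ around the root, suppose that the mean field has slope at least $\mu$ and that the observations have an envelope of $\mathbb L^2$ norm at most $M$. Their size elsewhere is arbitrary. Let $d\ge2$, $R\ge30r$, $M\ge4\mu r$ and $\varepsilon<R/2$. For algorithms that know $r,\mu,M$ and evaluate each draw at one point, the least number of observations needed to locate the root within $\varepsilon$ with probability $3/4$ is, up to absolute constants,

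$$\frac{M^2}{\mu^2}\left(\frac d{r^2}\log\Big(1+\frac{R^2}{d\,r^2}\Big)+\frac1{\varepsilon^2}\right).$$

We prove the corresponding formula for every moment exponent in $(1,2]$. The upper bound rests on a cutting procedure that uses one observation per cut.

**Key words:** stochastic approximation, random truncations, monotone operators, oracle complexity, log-concave measures, relative entropy.

## 1 Introduction

The Robbins–Monro algorithm may explode when the function whose root is sought grows faster than linearly. Chen and Zhu [9] restart it whenever it leaves a compact set, and enlarge that set at each restart. Lelong [14, 15] proved that the resulting iterates have the usual Gaussian fluctuations, with a covariance that depends only on the problem near the root. Asymptotically, fast growth therefore costs nothing.

These theorems do not say how many observations are spent before this regime begins. The question matters in Arouna's adaptive importance sampling [3], which motivates [14], because the observations there grow like $e^{\|\theta\|^2/2}$. For Chen's procedure, the delay cannot be bounded in terms of the initial distance and the behaviour near the root (Remark 2). We ask for the smallest delay that any algorithm can guarantee from these data.

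Without noise, the main tools are classical. Shor's normalised subgradient method [20] is insensitive to growth. The theory of Nemirovski and Yudin [18] gives the orders $R^2/r^2$ in high dimension and $d\log(R/r)$ in fixed dimension for finding a ball of radius $r$ inside a ball of radius $R$.

With noise, Andradóttir [1] and Asi and Duchi [4] proved convergence under arbitrary growth, for a scaled algorithm and for proximal algorithms respectively. The finite-time results of Mai and Johansson [16] on clipping assume a uniformly bounded variance and a growth envelope, which enters their iteration counts. Hazan, Levy and Shalev-Shwartz [11] need a Lipschitz condition only near the optimum, but they use bounded losses and large batches, and their bound is polynomial in $R$. Kovalev [13] treats gradients controlled by an affine function of the optimality gap. The stochastic cutting-plane method of [17] controls the noise on the whole domain. We know of no earlier matching bounds when the observations are controlled only near the root.

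This article gives such bounds in every dimension $d\ge2$ when each observed function is monotone, as gradients of convex losses are. The optimal delay is a product of two factors. One is a power of the noise-to-signal ratio near the root, and the other is the entropy $d\log(1+R^2/(dr^2))$. Below a constant multiple of this product, no algorithm can guarantee even to halve the initial uncertainty. Above a larger multiple, the optimal statistical rate is attainable.

The main difficulty lies in the upper bound. One could feed batch averages to a deterministic cutting-plane method. Every cut must then be correct, and with two moments Chebyshev's inequality multiplies the batch size by the number of cuts. Robust estimation of the mean does not directly help, since the mean need not exist away from the root. We instead reweight a log-concave density after each observation, so that wrong cuts can be repaired.

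Several ingredients are borrowed. Reweighting instead of cutting is classical in noisy bisection [7], and Paes Leme, Podimata and Schneider [19] use barycentres of reweighted log-concave densities in contextual search. The entropy calculation with a Gaussian comparison law follows the analysis of exponential weights in [12]. Our explicit variant uses the online Newton step [10]. The lower bound combines the nested constructions of [18, 5] with a Bernoulli mask, as in [2]. The new elements are a cut whose kink is proportional to the size of the observation, and a random adjustment of the gain that pays for the resulting bias with no logarithmic loss.

Section 2 contains the hypotheses, the procedure and the results. Section 3 proves two localisation theorems by means of five lemmas. Section 4 proves the complexity theorem.

## 2 Finding a root without growth conditions

Let $Z$ be a random variable and let $U(\theta,z)\in\mathbb R^d$ be a measurable function of $\theta\in\mathbb R^d$ and $z$. We write $u(\theta)=\mathbb E(U(\theta,Z))$ wherever this expectation exists. Let $(Z_k)_k$ be independent copies of $Z$.

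An *algorithm with $n$ observations* chooses $\theta_0,\dots,\theta_{n-1}$ in turn, observes $U(\theta_k,Z_{k+1})$ after choosing $\theta_k$, and returns an estimate $\hat\theta$. Each choice is a measurable function of the earlier observations and of an independent random seed. Each draw is thus evaluated at a single point. The algorithm may use the numerical constants in the hypotheses, but has no other knowledge of the problem. We count observations and not arithmetic operations.

### 2.1 Hypotheses

We denote the Euclidean scalar product by $(\cdot|\cdot)$, transposition by a prime, and closed balls by $B(\cdot,\cdot)$. Throughout, $p\in(1,2]$, $\bar p=p/(p-1)$, and the target $\theta^\star$ satisfies $\|\theta^\star\|\le R$. For $\tau>0$, we set

$$H(\tau)=d\log\Big(1+\frac{R^2}{d\,\tau^2}\Big).$$

**Hypothesis 1 (monotone observations).** *For all $z,\theta_1,\theta_2$, we have $(U(\theta_1,z)-U(\theta_2,z)\,|\,\theta_1-\theta_2)\ge0$.*

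**Hypothesis 2 (local moment).** *There is a measurable function $m$ with $\mathbb E(m(Z)^p)\le M^p$ such that $\|U(\theta,z)\|\le m(z)$ for all $z$ and all $\theta\in B(\theta^\star,r)$.*

**Hypothesis 3 (local attraction).** *We have $u(\theta^\star)=0$, and $(u(\theta)|\theta-\theta^\star)\ge\mu\|\theta-\theta^\star\|^2$ on $B(\theta^\star,r)$, where $\mu>0$.*

No integrability is required outside $B(\theta^\star,r)$.

**Remark 1.** In Gaussian importance sampling for a payoff $f$, one minimises $v(\theta)=\mathbb E\big(f(Z)^2e^{-(\theta|Z)+\|\theta\|^2/2}\big)$, where $Z$ is standard normal. The integrand is convex in $\theta$, so its gradient $U$ satisfies Hypothesis 1. Suppose that $f(Z)$ is not almost surely zero and has a moment of some order greater than $2p$. Then Hypothesis 2 follows from Hölder's inequality. Hypothesis 3 holds with $\mu=v(\theta^\star)$, because $\nabla^2v\ge vI$.

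Localising the root requires only a one-sided condition, which also covers problems that are not monotone.

**Hypothesis 4 (one-sided condition).** *The constants satisfy $0<\delta\le M$ and $0<\tau\le r\le R$. For every $\theta\in B(0,R)$, put $x=\theta-\theta^\star$ and $\rho=\max(\|x\|,r)$. There are measurable functions $D$ and $m\ge0$ of $Z$, which may depend on $\theta$, such that*

$$(U(\theta,Z)|x)\ge\max\big(D,\ \tau\|U(\theta,Z)\|-2m\rho\big),\tag{1}$$

$$|D|\le m\rho,\qquad \mathbb E(D)\ge\delta(\rho-r),\qquad \mathbb E(m^p)\le M^p.\tag{2}$$

The next proposition is proved in Appendix A.

**Proposition 1.** *Let $0<r\le R$.*

*(i) Hypotheses 1–3 imply Hypothesis 4 with $\delta=\mu r$ and $\tau=r$.*

*(ii) Let $G\ge\delta>0$, and suppose that on $B(0,R)$*

$$(u(\theta)|\theta-\theta^\star)\ge\delta(\|\theta-\theta^\star\|-r)_+,\qquad \mathbb E\|U(\theta,Z)-u(\theta)\|^p\le M_0^p,\qquad \|u(\theta)\|\le G.$$

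*Then Hypothesis 4 holds with $M=\delta+M_0$ and $\tau=r\delta/G$.*

### 2.2 The procedure

Given the constants of Hypothesis 4, put

$$\Gamma=2^{11},\qquad S=(12M/\delta)^{\bar p},\qquad \bar\sigma=\min\{j\in\{0,1,\dots\}:\ 2^j\Gamma r\ge2R\}.$$

The procedure maintains a point $\theta_k\in B(0,R)$, a norm $N_k$, a centre $c_k\in B(0,R)$ and a level $\sigma_k\in\{0,\dots,\bar\sigma\}$. We write $a_k=2^{\sigma_k}\Gamma r$ and start from $\theta_0=c_0=0$ and $\sigma_0=\bar\sigma$. One iteration has three steps.

**Step 1.** Observe $U_{k+1}=U(\theta_k,Z_{k+1})$ and set

$$\eta_k=\frac1{2\delta S\,(a_k+\|\theta_k-c_k\|)},\qquad V_{k+1}=\frac{\eta_kU_{k+1}}{\max(1,\,2\eta_kN_k(U_{k+1}))},\qquad q_{k+1}=N_k(V_{k+1})\le\frac12.\tag{3}$$

**Step 2.** Compute $\theta_{k+1}$ and $N_{k+1}$ by one of the two rules below.

**Step 3.** Using fresh randomness, perform exactly one of the following moves.

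- *Enlargement*, with probability $q_{k+1}^2$. Keep the centre and set $\sigma_{k+1}=\min(\sigma_k+1,\bar\sigma)$.
- *Review*, with probability $1/(8S)$. If $\|\theta_k-c_k\|>a_k$, keep the centre and set $\sigma_{k+1}=\sigma_k+1$. This can only happen when $\sigma_k<\bar\sigma$. Otherwise set $c_{k+1}=\theta_k$ and $\sigma_{k+1}=\max(\sigma_k-1,0)$.
- With the remaining probability, keep the centre and the level.

After $n$ observations, return the first of $\theta_0,\dots,\theta_{n-1}$ that has more than half of these $n$ points within distance $2\Gamma r$. Return $0$ if there is no such point.

The ball $B(c_k,a_k)$ is an analogue of Chen's current compact set. It acts only on the gain, and it can shrink as well as grow.

**The density rule.** By Borell's lemma [6, Theorem 2.4.6], there is an absolute constant $\kappa\ge1$ such that every real random variable $X$ with a log-concave law satisfies

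$$(\mathbb E|X|^j)^{1/j}\le\kappa j\,\mathbb E|X|\qquad(j\ge1).\tag{4}$$

Put $b=1/(120\kappa^2)$ and $\nu_0=\mathcal N(0,(\tau^2+R^2/d)I)$. The point $\theta_k$ is the barycentre of a probability measure $\nu_k$, and $N_k(v)=\int|(v|y-\theta_k)|\,\nu_k(dy)$. With $V=V_{k+1}$ and $q=q_{k+1}$, define the probability measures

$$\nu_{k+\frac12}(dy)\propto e^{-b\,[(V|y-\theta_k)+q\,|(V|y-\theta_k)|]}\,\nu_k(dy),\qquad \nu_{k+1}(dy)\propto e^{-(w|y)}\,\nu_{k+\frac12}(dy),\tag{5}$$

where $w$ minimises

$$h(w)=\log\int e^{-(w|y)}\,\nu_{k+\frac12}(dy)+R\|w\|.\tag{6}$$

The second reweighting keeps the barycentre in $B(0,R)$.

**The matrix rule.** Put $L=2^9(H(\tau)+d)$ and $A_0=\dfrac{L^2}{16(R^2+d\tau^2)}\,I$. Define

$$N_k(v)=(v'A_k^{-1}v)^{1/2},\qquad A_{k+1}=A_k+\frac1LV_{k+1}V_{k+1}'.\tag{7}$$

The point $\theta_{k+1}$ is the projection of $\theta_k-A_{k+1}^{-1}V_{k+1}$ on $B(0,R)$ for the norm $y\mapsto(y'A_{k+1}y)^{1/2}$.

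### 2.3 Main results

#### 2.3.1 Localisation of the root

**Theorem 1.** *Assume Hypothesis 4. With the density rule and $n=\lceil2^{12}SH(\tau)/b\rceil$ observations,*

$$\mathbb P(\|\hat\theta-\theta^\star\|\le3\Gamma r)\ge7/8.$$

The density rule requires integrals against log-concave measures. The matrix rule is an explicit recursion that stores one $d\times d$ matrix, at the price of more observations.

**Theorem 2.** *Assume Hypothesis 4. With the matrix rule, the same conclusion holds for $n=\lceil2^{26}S(H(\tau)+d)^2\rceil$.*

Proposition 1(ii) describes a quantitative form of the setting of [14]: a sign condition and bounded noise moments, without monotonicity. In that setting, the growth $G$ enters both theorems only through a logarithm.

#### 2.3.2 The optimal number of observations

Let $n^\star(\varepsilon)$ be the least $n$ for which some algorithm with $n$ observations achieves $\mathbb P(\|\hat\theta-\theta^\star\|\le\varepsilon)\ge3/4$ on every problem that satisfies $\|\theta^\star\|\le R$ and Hypotheses 1–3.

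**Theorem 3.** *Let $p\in(1,2]$. There are constants $c_p,C_p>0$, depending only on $p$, such that whenever $d\ge2$, $R\ge30r$, $M\ge4\mu r$ and $0<\varepsilon<R/2$,*

$$c_p\le\frac{n^\star(\varepsilon)}{\Big(\dfrac M{\mu r}\Big)^{\bar p}\,d\log\Big(1+\dfrac{R^2}{d\,r^2}\Big)+\Big(\dfrac M{\mu\varepsilon}\Big)^{\bar p}}\le C_p.$$

*The lower bound still holds if every $U(\cdot,z)$ must be the gradient of a $\mathcal C^\infty$ convex function and $u$ must be the gradient of a $\mu$-strongly convex function on $\mathbb R^d$.*

**Remark 2.** Chen's procedure has no finite bound on this class. Fix its starting point $\theta_0$, its steps, its compact sets and a time $n$. Choose $\theta^\star\in B(0,R)$ with $\|\theta_0-\theta^\star\|\ge R$, and let $U$ be the gradient of $\frac\mu2\|\theta-\theta^\star\|^2+w\operatorname{dist}(\theta,B(\theta^\star,r))^2$, without noise. Hypotheses 1–3 hold for every $w\ge0$. If $w$ is large enough, each of the first $n$ steps is truncated, so $\theta_n=\theta_0$.

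**Remark 3.** Put $n_0=(M/(\mu r))^{\bar p}H(r)$. The proof shows that with fewer than $n_0/7200$ observations, every algorithm errs by at least $R/2$ with probability greater than $1/4$ on some problem. The estimate $0$ errs by at most $R$. Once $n$ exceeds a large enough multiple of $n_0$, the optimal error is of order $(M/\mu)\,n^{-1/\bar p}$.

**Remark 4.** The upper bound needs no knowledge of $R$ or $\varepsilon$. Given a budget, spend half of it on the first stage of Section 4.1, with the largest radius that this half allows, and spend the rest on the second stage. This works because the class of problems increases with $R$.

## 3 Proofs of Theorems 1 and 2

In this section, Hypothesis 4 is in force and $H=H(\tau)$. We write $\mathbb E_k$ for the conditional expectation given the first $k$ iterations. We set

$$x_k=\theta_k-\theta^\star,\qquad y_k=\frac{\max(\|x_k\|,r)}{a_k+\|\theta_k-c_k\|},\qquad Y_k=\frac{\|c_k-\theta^\star\|}{a_k}.$$

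Both rules are analysed through the cost of one cut,

$$C_{k+1}=-(V_{k+1}|x_k)+q_{k+1}\big(|(V_{k+1}|x_k)|+\tau\|V_{k+1}\|\big)-\tfrac12q_{k+1}^2.\tag{8}$$

### 3.1 Technical lemmas

**Lemma 1.** *Let $q\in[0,1/2]$. If $X$ is a centred real random variable with a log-concave law and $\mathbb E|X|=bq$, then $\log\mathbb E(e^{-X-q|X|})\le-bq^2/2$.*

**Lemma 2.** *The density rule is well defined and keeps $\theta_k$ in $B(0,R)$. There is an adapted sequence $\Psi_k\ge0$ such that $\Psi_0\le H/(2b)$ and $\Psi_{k+1}-\Psi_k\le C_{k+1}$.*

**Lemma 3.** *For the matrix rule, there is an adapted sequence $\Psi_k\ge0$ such that $\Psi_0+H\le L^2/16$, and $\Psi_{k+1}-\Psi_k\le C_{k+1}$ whenever $\Psi_k<2L^2$.*

**Lemma 4.** *For either rule,*

$$\mathbb E_k(C_{k+1})\le\frac1S\Big(\frac1{2\Gamma}-\frac{y_k}4\Big)+\Big(\frac{y_k}4-\frac12\Big)\mathbb E_k(q_{k+1}^2).$$

The last term can be positive when the gain is too large for the unknown distance to the root. Step 3 compensates for it.

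**Lemma 5.** *Let $\Pi_k=Y_k/2+\sigma_k/16$. For either rule, $\Pi_0\le H$ and*

$$\mathbb E_k\big(C_{k+1}+\Pi_{k+1}-\Pi_k\big)\le\frac1{128S}\Big(\frac1{32}-\mathbf 1_{\{\|x_k\|\ge\Gamma r\}}\Big).$$

*Proof of Theorems 1 and 2.* Let $B=H/b$ for the density rule and $B=L^2/16$ for the matrix rule. In both cases $B\ge1$, $\Psi_0+\Pi_0\le B$ and $n=\lceil2^{12}SB\rceil$. Moreover, $\Psi_{k+1}-\Psi_k\le C_{k+1}$ whenever $\Psi_k<32B$. Put $t=n/(2^{12}S)$, so that $B\le t\le2B$.

Call an index $i$ *bad* if $\|x_i\|\ge\Gamma r$. Let $T=\inf\{k:\Psi_k\ge32B\}$ and

$$X_k=\Psi_{k\wedge T}+\Pi_{k\wedge T}+\frac{\#\{i<k\wedge T:\ i\text{ is bad}\}}{128S}\ \ge0.$$

Lemma 5 gives $\mathbb E_k(X_{k+1})\le X_k+1/(2^{12}S)$. Hence $\mathbb E(X_n)\le B+t\le2t$.

Suppose that at least $n/2$ of the indices $i<n$ are bad. If $T<n$, then $X_n\ge32B\ge16t$. If $T\ge n$, then $X_n\ge n/(256S)=16t$. By Markov's inequality, this situation has probability at most $1/8$.

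Otherwise, more than half of the points lie in $B(\theta^\star,\Gamma r)$, and each of these is eligible as an output. Since two majorities intersect, every eligible point is within $2\Gamma r$ of one of them. Thus $\|\hat\theta-\theta^\star\|\le3\Gamma r$. □

### 3.2 Proofs of the Lemmas

We omit the time indices when a single iteration is considered.

#### 3.2.1 Proof of Lemma 1

The variable $W=-X-q|X|$ has mean $-bq^2$ and satisfies $|W|\le2|X|$. By (4) and the inequality $j^j/j!\le e^j$,

$$\mathbb E(e^W)\le1-bq^2+\sum_{j\ge2}(2e\kappa bq)^j\le1-bq^2+8e^2\kappa^2b^2q^2,$$

where we used $2e\kappa bq\le1/2$. Since $8e^2\kappa^2b=e^2/15<1/2$, the right-hand side is at most $1-bq^2/2$. □

#### 3.2.2 Proof of Lemma 2

By induction, every measure in (5) is proportional to $e^{-g}\nu_0$ for a convex Lipschitz function $g$. It is therefore log-concave, with a positive continuous density and Gaussian tails. In particular, $N_k$ is a norm.

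The first term of (6) is smooth and strictly convex. It is also bounded below, because each half-space $\{y:(w|y)\le0\}$ contains half of the unit ball, where the density has a positive lower bound. Hence $h$ has a unique minimiser $w$. The gradient of the first term at $w$ is $-\theta_{k+1}$. By optimality, $\theta_{k+1}$ is a subgradient of $R\|\cdot\|$ at $w$, so $\|\theta_{k+1}\|\le R$.

Let $Q=\mathcal N(\theta^\star,\tau^2I)$, and write $K(\nu)=\int\log(dQ/d\nu)\,dQ\ge0$ for the relative entropy. We take $\Psi_k=K(\nu_k)/b$. The formula for two Gaussian laws gives

$$K(\nu_0)=\frac H2-\frac d2+\frac{d\tau^2+\|\theta^\star\|^2}{2(\tau^2+R^2/d)}\le\frac H2.$$

Under $\nu_k$, the variable $X(y)=b(V|y-\theta_k)$ is centred and log-concave, and its mean absolute value is $bq$. By (5),

$$K(\nu_{k+\frac12})-K(\nu_k)=\int(X+q|X|)\,dQ+\log\int e^{-X-q|X|}\,d\nu_k.$$

We have $\int X\,dQ=-b(V|x_k)$ and $\int|X|\,dQ\le b\big(|(V|x_k)|+\tau\|V\|\big)$. By Lemma 1, the difference is therefore at most $bC_{k+1}$.

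Finally, since $(w|\theta^\star)\le R\|w\|$,

$$K(\nu_{k+1})-K(\nu_{k+\frac12})=(w|\theta^\star)+\log\int e^{-(w|y)}\,\nu_{k+\frac12}(dy)\le h(w)\le h(0)=0.\qquad\square$$

#### 3.2.3 Proof of Lemma 3

Define

$$E_k=x_k'A_kx_k+\tau^2\operatorname{tr}A_k,\qquad \Psi_k=\frac{E_k}2+2L\Big(d\log\frac{4L^2}{d\tau^2}-\log\det A_k\Big).$$

The arithmetic–geometric mean inequality gives $\log\det A_k\le d\log(E_k/(d\tau^2))$. Hence

$$\Psi_k\ge\frac{E_k}2-2Ld\log\frac{E_k}{4L^2}.$$

If $E_k\le4L^2$, this is nonnegative. If $E_k>4L^2$, then $d\le L$ and $\log s\le s-1$ give $\Psi_k\ge2L^2$. So $\Psi_k$ is always nonnegative, and $\Psi_k<2L^2$ implies $E_k\le4L^2$.

Assume $E_k\le4L^2$. Since $V'A_k^{-1}V=q^2$, we have

$$|(V|x_k)|\le q\,(x_k'A_kx_k)^{1/2}\le2Lq,\qquad \tau\|V\|\le q\,(\tau^2\operatorname{tr}A_k)^{1/2}\le2Lq.$$

The projection does not increase the $A_{k+1}$-distance to $\theta^\star$, and $V'A_{k+1}^{-1}V\le q^2$. Therefore

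$$\frac{E_{k+1}-E_k}2\le-(V|x_k)+\frac{(V|x_k)^2+\tau^2\|V\|^2}{2L}+\frac{q^2}2\le C_{k+1}+q^2.$$

Also, $\log\det A_{k+1}-\log\det A_k=\log(1+q^2/L)\ge q^2/(2L)$. These two bounds give $\Psi_{k+1}-\Psi_k\le C_{k+1}$.

Initially $E_0\le L^2/16$, so

$$\Psi_0+H\le\frac{L^2}{32}+2L(H+d\log64)+H\le\frac{L^2}{32}+16L(H+d)=\frac{L^2}{16}.\qquad\square$$

#### 3.2.4 Proof of Lemma 4

Fix the current state, and take $D,m,\rho$ from Hypothesis 4 at the point $\theta_k$. Put $W=(U_{k+1}|x_k)$. By (1) and (2),

$$W\ge D\ge-m\rho,\qquad |W|\le W+2m\rho,\qquad \tau\|U_{k+1}\|\le W+2m\rho.$$

Write $V=\lambda\eta U_{k+1}$ with $0<\lambda\le1$. If $\lambda<1$, then $q=1/2$. Thus $\lambda(1-2q)=1-2q\ge0$ in all cases, and

$$C_{k+1}+\frac{q^2}2\le\lambda\eta\big(-(1-2q)W+4qm\rho\big)\le\eta\big(-(1-2q)D+4qm\rho\big)\le\eta(-D+6qm\rho).\tag{9}$$

The size of the observation now appears only through the bounded variable $q$. Since $q\le1$ and $\bar p\ge2$, Hölder's inequality yields

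$$6\,\mathbb E_k(qm)\le6M\big(\mathbb E_k(q^2)\big)^{1/\bar p}=\frac\delta2\big(S\,\mathbb E_k(q^2)\big)^{1/\bar p}\le\frac\delta2\big(1+S\,\mathbb E_k(q^2)\big).$$

Taking expectations in (9) and using $\mathbb E(D)\ge\delta(\rho-r)$, we get

$$\mathbb E_k(C_{k+1})\le\eta\delta\Big(r-\frac\rho2\Big)+\frac{\eta\delta\rho S-1}2\,\mathbb E_k(q^2).$$

By (3), $\eta\delta\rho=y_k/(2S)$ and $\eta\delta r\le1/(2\Gamma S)$. The lemma follows. □

#### 3.2.5 Proof of Lemma 5

We have $Y_0\le1$ and $\bar\sigma\le\log_2(R/r)$. Moreover,

$$H\ge\log(1+R^2/\tau^2)\ge\max\big(\log2,\ 2\log(R/r)\big).$$

Hence $\Pi_0\le H/(2\log2)+H/(32\log2)\le H$.

Let $\Delta=\Pi_{k+1}-\Pi_k$. Since $\|x\|\le\|\theta-c\|+aY$ and $r\le a$, we have $y\le1+Y$.

**Enlargement.** If $\sigma<\bar\sigma$, the radius doubles and $\Delta=-Y/4+1/16$. If $\sigma=\bar\sigma$, then $\Delta=0$, and $Y\le1$ because $a\ge2R$. In both cases,

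$$\Delta+\frac y4-\frac12\le0.\tag{10}$$

**Review.** We claim that

$$\Delta\le2y-\tfrac1{16}\mathbf 1_{\{\|x\|\ge\Gamma r\}}.\tag{11}$$

Suppose first that $\|\theta-c\|>a$. By the triangle inequality,

$$y+Y\ge\frac{\|x\|+\|c-\theta^\star\|}{a+\|\theta-c\|}\ge\frac12.$$

Thus $\Delta=-Y/4+1/16\le y/4-1/16$.

Suppose now that $\|\theta-c\|\le a$, so that $\|x\|/a\le2y$. If $\sigma\ge1$, the new value of $Y$ is $2\|x\|/a$ and the level drops by one. Thus $\Delta\le2y-1/16$. If $\sigma=0$, then $a=\Gamma r$ and $\Delta\le\|x\|/(2a)\le y$. When in addition $\|x\|\ge\Gamma r$, we have $y\ge1/2$ and hence $\Delta\le2y-1/2$. This proves (11).

For each move, the value of $\Delta$ is determined by the state at time $k$. The conditional probabilities of the two moves are $\mathbb E_k(q^2)$ and $1/(8S)$. Combining Lemma 4 with (10) and (11) gives

$$\mathbb E_k(C_{k+1}+\Delta)\le\frac1S\Big(\frac1{2\Gamma}-\frac y4\Big)+\frac1{8S}\Big(2y-\frac1{16}\mathbf 1_{\{\|x\|\ge\Gamma r\}}\Big).$$

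The terms in $y$ cancel, and $2\Gamma=128\cdot32$. □

## 4 Proof of Theorem 3

We write $n_0=(M/(\mu r))^{\bar p}H(r)$, and note that $H(r)\ge1$ and $n_0\ge1$.

### 4.1 The upper bound

Let $r_1=r/(6\Gamma)$. Hypotheses 1–3 remain true with $r_1$ in place of $r$. By Proposition 1(i), Theorem 1 applies with radius $r_1$, $\tau=r_1$ and $\delta=\mu r_1$. It produces a point $\tilde\theta$ such that $\|\tilde\theta-\theta^\star\|\le r/2$ with probability at least $7/8$. Since $H(r_1)\le(6\Gamma)^2H(r)$, this first stage uses at most a constant multiple of $n_0$ observations, the constant depending only on $p$.

On this event, the known ball $B(\tilde\theta,r/2)$ contains $\theta^\star$ and lies inside $B(\theta^\star,r)$. The second stage applies Lemma 6 of Appendix B on this ball, with $\lceil(7M/(\mu\varepsilon))^{\bar p}\rceil$ new observations. Its conditional mean square error is at most $5\varepsilon^2/49$. The error therefore exceeds $\varepsilon$ with conditional probability less than $1/8$, and the total probability of failure is at most $1/4$.

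### 4.2 The lower bound

#### 4.2.1 A family of convex functions

Put $\Lambda=R/r\ge30$ and

$$k=\min\big(d-1,\lfloor\Lambda^2/900\rfloor\big)\ge1,\qquad J=\Big\lfloor\log_9\frac{\Lambda^2}{100k}\Big\rfloor\ge1,\qquad \ell=kJ+1.$$

If $k=d-1$, then $d\le2k$ and $H(r)\le2k\log(1+900\cdot9^J)\le20kJ$. Otherwise $H(r)\le\Lambda^2\le1800k$. In both cases,

$$\ell\ge H(r)/1800.\tag{12}$$

For $1\le j<\ell$, let $i(j)=\lceil j/J\rceil$ and $\alpha_j=10r\cdot3^{Ji(j)-j}$. Let $i(\ell)=d$ and $\alpha_\ell=R/2$. Denote the canonical basis by $(e_i)_i$. For $v\in\{-1,1\}^\ell$, define

$$\theta^\star=\sum_{j=1}^\ell v_j\alpha_je_{i(j)},\qquad t_j(\theta)=v_j\Big((\theta|e_{i(j)})-\sum_{l<j,\ i(l)=i(j)}v_l\alpha_l\Big).$$

On each of the first $k$ coordinates, the amplitudes $\alpha_j$ sum to less than $5r\,3^J\le R/(2\sqrt k)$. Hence $\|\theta^\star\|\le R$. The amplitudes that follow $\alpha_j$ on the same coordinate sum to less than $\alpha_j/2$, so

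$$t_j(\theta^\star)\ge5r\qquad(1\le j\le\ell).\tag{13}$$

With $w_j=\mu R(5\Lambda)^{\ell+1-j}$, set

$$\psi_0(\theta)=w_0(\|\theta\|-2R),\qquad \psi_j(\theta)=w_j(2r-t_j(\theta))\quad(1\le j\le\ell),\qquad \psi_{\ell+1}(\theta)=-\mu(\theta^\star|\theta).$$

For $1\le l\le\ell+1$ we have $|\psi_l(\theta)|\le w_l(\|\theta\|+R)$. Consequently,

$$\begin{cases}|\psi_l(\theta)|<rw_j&\text{if }\|\theta\|\le3R\text{ and }l>j\ge0,\\ |\psi_l(\theta)|\le\psi_0(\theta)&\text{if }\|\theta\|>3R\text{ and }l\ge1.\end{cases}\tag{14}$$

Let $g_v=\max_{0\le j\le\ell+1}\psi_j$, and let $\varphi$ be a $\mathcal C^\infty$ probability density supported in the interior of $B(0,r)$. The function

$$F_v(\theta)=\frac\mu2\|\theta\|^2+(g_v*\varphi)(\theta)$$

is $\mathcal C^\infty$ and $\mu$-strongly convex. It has two further properties.

(a) *On $B(\theta^\star,r)$, we have $\nabla F_v(\theta)=\mu(\theta-\theta^\star)$.* Indeed, on $B(\theta^\star,2r)$, (13) and $\|\theta\|\le R+2r$ give $\psi_j\le-rw_j$ for $0\le j\le\ell$. By (14), $g_v=\psi_{\ell+1}$ on that ball.

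(b) *If $t_j(\theta)\le0$, then $\nabla F_v(\theta)$ is determined by $\theta$ and $v_1,\dots,v_j$.* Indeed, $\psi_j\ge rw_j$ on $B(\theta,r)$. By (14), $g_v=\max_{l\le j}\psi_l$ on that ball.

Let $Z$ be a Bernoulli variable with parameter $\pi=(\mu r/M)^{\bar p}$, and put

$$U(\theta,Z)=\frac Z\pi\,\nabla F_v(\theta).$$

Then $u=\nabla F_v$, and Hypotheses 1 and 3 hold. By (a), Hypothesis 2 holds with $m(Z)=\mu rZ/\pi$, whose $p$-th moment is $(\mu r)^p\pi^{1-p}=M^p$.

#### 4.2.2 The delay

Consider an algorithm with $n$ observations, and draw $v$ uniformly. Condition on the seed and on $(Z_s)_s$, which are independent of $v$.

Set $T_0=0$. If $Z_{s+1}=0$, set $T_{s+1}=T_s$. If $Z_{s+1}=1$, let $T_{s+1}$ be the first $j>T_s$ with $t_j(\theta_s)\le0$, or $\ell$ if there is none. By (b) and induction, $T_s$ is a stopping time for the sequence $v_1,\dots,v_\ell$, and the first $s$ observations are determined by $v_1,\dots,v_{T_s}$. The same is then true of $\theta_s$.

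For $j>T_s$, the number $t_j(\theta_s)$ is $v_j$ times a quantity determined by $v_1,\dots,v_{j-1}$. It is therefore nonpositive with conditional probability at least $1/2$. It follows that the mean of $T_{s+1}-T_s$ is at most $2Z_{s+1}$. Removing the conditioning, we obtain

$$\mathbb P(T_n=\ell)\le\frac{\mathbb E(T_n)}\ell\le\frac{2\pi n}\ell.$$

Neither the event $\{T_n<\ell\}$ nor the value of $\hat\theta$ on this event depends on $v_\ell$. Since $(\theta^\star|e_d)=v_\ell R/2$,

$$\mathbb P\big(\|\hat\theta-\theta^\star\|\ge R/2\big)\ge\frac12\Big(1-\frac{2\pi n}\ell\Big).$$

If $n<\ell/(4\pi)$, this probability exceeds $1/4$, and so it does for some fixed $v$. By (12),

$$n^\star(\varepsilon)\ge n_0/7200\qquad\text{for all }\varepsilon<R/2.\tag{15}$$

#### 4.2.3 The statistical term

If $\varepsilon>r/2$, then $(M/(\mu\varepsilon))^{\bar p}\le2^{\bar p}n_0$, and (15) suffices.

Let $\varepsilon\le r/2$, and now take $Z$ Bernoulli with parameter $\pi=(4\mu\varepsilon/M)^{\bar p}$. Consider the two problems

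$$\theta^\star=\pm2\varepsilon e_1,\qquad U(\theta,Z)=\mu\theta-\frac Z\pi\,\mu\theta^\star.$$

Their observations are gradients of convex quadratic functions, and $u(\theta)=\mu(\theta-\theta^\star)$. Hypothesis 2 holds with $m(Z)=2\mu r+2\mu\varepsilon Z/\pi$, whose $\mathbb L^p$ norm is at most $2\mu r+M/2\le M$.

Run an algorithm on both problems with the same seed and the same draws. With probability at least $1-n\pi$, all the draws vanish and the two outputs coincide. No point is within $\varepsilon$ of both roots, so the two failure probabilities add up to at least $1-n\pi$. Therefore

$$n^\star(\varepsilon)\ge\frac1{2\pi}=\frac12\Big(\frac M{4\mu\varepsilon}\Big)^{\bar p}.$$

Together with (15), this proves Theorem 3. □

## 5 Conclusion

For monotone observations with a local moment of order $p\in(1,2]$, arbitrary growth costs a delay of order $(M/(\mu r))^{\bar p}H(r)$ in the range of Theorem 3. This delay is logarithmic in $R$ in fixed dimension, and at most quadratic in $R$ uniformly in the dimension.

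Our numerical constants are large and have not been optimised. Three questions remain open here: whether an explicit recursion can attain the bound of Theorem 1, whether the same order is attainable without knowing $r$, $\mu$ and $M$, and what the optimal delay is when more than two moments are available.

## A Proof of Proposition 1

(i) Hypotheses 2 and 3 give $\mu r\le M$. Let $m=m(Z)$ and $U=U(\theta,Z)$.

If $\|x\|\le r$, take $D=(U|x)$. Then $\|U\|\le m$, $|D|\le mr$ and $\mathbb E(D)\ge0$. Also $r\|U\|-2mr\le-mr\le D$. So (1) and (2) hold.

If $\|x\|>r$, take $D=(U(\theta^\star+rx/\|x\|,Z)\,|\,x)$. Monotonicity gives $(U|x)\ge D$. Hypotheses 2 and 3 give $|D|\le m\rho$ and $\mathbb E(D)\ge\mu r\rho$. For every unit vector $e$, monotonicity also gives

$$(U\,|\,x-re)\ge(U(\theta^\star+re,Z)\,|\,x-re)\ge-2m\rho.$$

Choosing $e$ in the direction of $U$ yields $(U|x)\ge r\|U\|-2m\rho$. This inequality is a classical property of monotone operators; see for instance [8].

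(ii) Put $\xi=U(\theta,Z)-u(\theta)$, $D=\delta(\rho-r)+(\xi|x)$ and $m=\delta+\|\xi\|$. Then (2) holds, and $(U|x)\ge D\ge-\|\xi\|\rho$. Moreover, $\tau\|U\|\le\tau G+\tau\|\xi\|\le m\rho$. Hence $\tau\|U\|-2m\rho\le-m\rho\le(U|x)$, which gives (1). □

## B The second stage

The following estimate for a clipped and projected recursion is of a standard type; see [18, 21].

**Lemma 6.** *Assume Hypotheses 2 and 3, and let $\mathcal K$ be a closed convex set with $\theta^\star\in\mathcal K\subset B(\theta^\star,r)$. Fix $n\ge1$ and $\theta_0\in\mathcal K$. For $1\le k\le n$, let $W_k$ be the projection of $U(\theta_{k-1},Z_k)$ on $B(0,Mn^{1/p})$, and let $\theta_k$ be the projection of $\theta_{k-1}-\gamma_kW_k$ on $\mathcal K$, where $\gamma_k=2/(\mu(k+1))$. Then*

$$\mathbb E\|\theta_n-\theta^\star\|^2\le5\,(M/\mu)^2\,n^{-2/\bar p}.$$

*Proof.* Put $\beta=Mn^{-1/\bar p}$. By Hypothesis 2,

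$$\|\mathbb E_{k-1}(W_k)-u(\theta_{k-1})\|\le M^p(Mn^{1/p})^{1-p}=\beta,\qquad \mathbb E_{k-1}\|W_k\|^2\le M^p(Mn^{1/p})^{2-p}=n\beta^2.$$

Let $s_k=\mathbb E\|\theta_k-\theta^\star\|^2$. Hypothesis 3 and the inequality $2\beta t\le\mu t^2+\beta^2/\mu$ give

$$s_k\le(1-\mu\gamma_k)s_{k-1}+\gamma_k\beta^2/\mu+\gamma_k^2n\beta^2.$$

Multiplying by $k(k+1)$, we get $k(k+1)s_k\le(k-1)k\,s_{k-1}+(2k+4n)\beta^2/\mu^2$. Summing over $k\le n$ yields $s_n\le5\beta^2/\mu^2$. □
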